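# EXACT REGIONS AND EXACT RATES FOR TWO-STEP OPTIMISTIC GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

## Abstract

For $L$-Lipschitz operators with weak-Minty parameter $\rho$, the convergence region of the generalized optimistic gradient method (GOGD) was recently determined in the range $-1\le\rho L<1$. We find both the region and the sharp leading constant in the convergence rate, for every real $\rho$ and with an additional momentum term of either sign. A method with effective step $\alpha$ has an explicit threshold $\rho_\star$, and its residuals are always square summable if and only if $\rho<\rho_\star$. Apart from a start-up term, its best squared residual is then at most $\|x_0-x_\star\|^2/(2\alpha(\rho_\star-\rho)N)$. Nonlinear examples in four dimensions show that this constant cannot be improved. For GOGD, this settles the open case $\rho L<-1$ and lowers the complexity bound from order $(1-\rho L)^{-3}$ to $(1-\rho L)^{-2}$. With negative momentum, the region can be strictly smaller than linear stability predicts. We identify the best method in the family, which uses no momentum, and prove that it is asymptotically optimal as $\rho L\to1$ among linear multistep methods with any amount of memory.

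## 1 Introduction

Optimistic methods find a zero of a mapping $F\colon\mathcal H\to\mathcal H$ on a real Hilbert space by predicting the next operator value from past ones. Writing $F_k=F(x_k)$, we study the one-call recurrence

$$x_{k+1}=x_k+\gamma(x_k-x_{k-1})-\alpha(F_k-\gamma F_{k-1})-\beta(1-\gamma)(F_k-F_{k-1}),\qquad k\ge1, \tag{1}$$

with step $\alpha>0$, correction $\beta>0$, and momentum $\gamma\in(-1,1)$. The choice $\gamma=0$ is GOGD, and taking also $\alpha=\beta$ gives the method of Popov (1980). The family also contains the gradient method with negative momentum.

Anonymous (2026, Theorem 3.2) considered GOGD for $L$-Lipschitz operators satisfying a weak-Minty condition with parameter $\rho$. For $-1\le\rho L<1$, they proved that all trajectories are bounded, with square-summable increments and residuals, exactly when

$$c:=\frac{2(\beta-\rho)(1-\beta^2L^2)-\alpha(1+\beta^2L^2-2\beta\rho L^2)}{\alpha}>0. \tag{2}$$

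Necessity for $\rho L<-1$ was left open. They also gave a best-iterate bound with constant $1/(\alpha^2c)$, without a matching lower bound on that constant.

We strengthen their theorem in three ways.

1. **Every $\rho$.** For $\rho L<-1$, their region is not necessary. The exact region is the triangle $\alpha+2\beta<2|\rho|$.
2. **The exact rate.** We determine the sharp leading constant at every point of the region. After tuning, it is smaller than the earlier constant by a factor of order $1-\rho L$.
3. **Every momentum.** Both results hold for all $\gamma\in(-1,1)$. Linear operators determine the region when $\gamma\ge0$, but in general they do not when $\gamma<0$.

The lower bounds come from a lifting construction. We take a bounded orbit of a Lipschitz field, which may violate the weak-Minty condition, and place it far from the solution in one extra dimension. A small component in that dimension restores the condition, and the trajectory then descends at the slowest speed that the upper bound permits. The upper bounds use a potential whose positivity follows by restarting the method on a linear operator.

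## 2 Related work

The weak-Minty condition is due to Diakonikolas et al. (2021). Sufficient regions for GOGD were found by Böhm (2023), Gorbunov et al. (2023), and Tran-Dinh & Luo (2026). The closest work is Anonymous (2026). We adopt its formulation of the problem and its pairing of a quadratic potential with a rotation.

Bi (2026) analyzes the choice $\alpha=(\beta-\rho)(1-\beta L)/(1+\beta L)$ and obtains the descent coefficient $\alpha(\beta-\rho)$, which is at most of order $(1-\rho L)^3$. The inexact proximal methods of Alacaoglu et al. (2024) and Pethick et al. (2025) also cover all $\rho L<1$. They allow constraints, which we do not, but need inner loops that lengthen as $\rho L\to1$. For monotone inclusions, Malitsky & Tam (2020) give sufficient conditions for forward-reflected-backward splitting and an inertial variant. Shehu (2026) shows by a linear example that their threshold $1/(2L)$ is sharp. Negative momentum for games was proposed by Gidel et al. (2019).

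Several of our tools are borrowed. Converting frequency inequalities into potentials is standard in robust control. Such analyses were applied to optimization by Lessard et al. (2016), and to optimistic methods by Zhang et al. (2021) and Anagnostides & Panageas (2022). The latter use the circle criterion, which corresponds to the case $t=0$ of (11) below. Goujaud et al. (2023) use cycles built from roots of unity to disprove acceleration of the heavy-ball method. Our bound for general multistep methods follows the conformal-mapping approach to robust stability of Khargonekar & Tannenbaum (1985).

## 3 Main results

**Assumption 3.1.** The mapping $F$ is $L$-Lipschitz with $L>0$, and it has a zero $x_\star$ such that

$$\langle F(x),x-x_\star\rangle\ge-\rho\|F(x)\|^2\qquad(x\in\mathcal H).$$

No restriction is placed on $\rho\in\mathbb R$. To define the threshold, put

$$\bar v=\frac4{(1+\gamma)^2},\qquad p=\alpha\beta(1-\gamma^2)+\beta^2(1-\gamma)^2,$$

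and, for $0\le v\le\bar v$,

$$r(v)=\beta-\frac\alpha2-\frac{\beta(1+\gamma)}2v,\qquad U(v)=\frac{(1-\gamma)^2v}{1-\gamma v},$$

$$\Lambda(v)=L^2(\alpha^2+pv)-\begin{cases}U(v),&\gamma\ge0,\\(1+\gamma)^2v,&\gamma<0.\end{cases}$$

The function $U$ increases from $0$ to $4$. It is convex for $\gamma\ge0$ and strictly concave for $\gamma<0$, and its chord is $(1+\gamma)^2v$. Thus $\Lambda$ is concave, $\Lambda(0)>0$, and $\Lambda(v)\ge L^2(\alpha^2+pv)-U(v)$. Set

$$v_\star=\max\{v\in[0,\bar v]:\Lambda(v)\ge0\},\qquad \rho_\star=r(v_\star),\qquad \kappa_\star=2\alpha(\rho_\star-\rho). \tag{3}$$

Finding $v_\star$ requires solving at most a quadratic equation.

**Theorem 3.2.** *Fix $L,\alpha,\beta>0$, $\gamma\in(-1,1)$, and $\rho\in\mathbb R$. The following are equivalent:*

(i) $\rho<\rho_\star$;

(ii) *in every real Hilbert space, all trajectories of* (1) *for all mappings satisfying Assumption 3.1 are bounded and have square-summable increments and residuals.*

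*If $\rho>\rho_\star$, some such mapping on $\mathbb R^4$ has a trajectory with $\|F(x_k)\|=1$ for all $k$.*

The distance to the threshold also determines the rate. Let $\Delta=\|F(x_0)\|+\|x_1-x_0\|$.

**Theorem 3.3.** *Fix parameters as in Theorem 3.2.*

(a) *If $\rho<\rho_\star$, there is $C=C(\alpha,\beta,\gamma,L)$ such that, under Assumption 3.1,*

$$\sum_{k\ge0}\|F(x_k)\|^2\le\frac{(\|x_0-x_\star\|+C\Delta)^2}{\kappa_\star}.$$

(b) *For every $\kappa>\max\{0,\kappa_\star\}$, there is a mapping on $\mathbb R^4$ satisfying Assumption 3.1 and a family of initial pairs, with $\Delta$ bounded and $\|x_0-x_\star\|\to\infty$, such that*

$$\|F(x_k)\|\ge1\qquad\text{for all }k\le\|x_0-x_\star\|^2/\kappa .$$

The rescaling $F\mapsto\varepsilon F(\cdot/\varepsilon)$ preserves Assumption 3.1. Part (b) therefore gives trajectories that start at a fixed distance $R$, have $\Delta=O(\varepsilon)$, and need $R^2/(\kappa\varepsilon^2)$ steps to bring the residual below $\varepsilon$.

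To compare methods, define the *efficiency* as the supremum of all $\kappa\ge0$ for which some constant $C$ gives

$$\kappa N\min_{0\le k<N}\|F(x_k)\|^2\le\|x_0-x_\star\|^2+C\Delta^2 \tag{4}$$

for all $N$, all mappings satisfying Assumption 3.1, and all initial points. By Theorem 3.3 and Young's inequality, **the efficiency of (1) is exactly $\max\{0,2\alpha(\rho_\star-\rho)\}$.** We make no claim about the best start-up constant $C$.

For GOGD, all quantities have simple forms.

**Corollary 3.4.** *Let $\gamma=0$ and $\tau=1-L^2\beta(\alpha+\beta)$. Then*

$$\rho_\star=\begin{cases}\beta-\dfrac{\alpha(1-\beta^2L^2)}{2\tau},&(\alpha+2\beta)L<2,\\[2mm]-\beta-\alpha/2,&(\alpha+2\beta)L\ge2.\end{cases} \tag{5}$$

(a) *If $\rho L<-1$, statement* (ii) *of Theorem 3.2 holds if and only if $\alpha+2\beta<2|\rho|$.*

(b) *If $(\alpha+2\beta)L<2$ and $\rho<\rho_\star$, then $\kappa_\star=\alpha^2c/\tau$ and, under Assumption 3.1,*

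$$\kappa_\star\sum_{k\ge1}\|F_k\|^2\le\|x_1+\beta F_0-x_\star\|^2+\frac{\alpha\beta}{\tau}\Big(\|F_1-F_0\|^2-(1-\beta^2L^2)\|F_0\|^2\Big). \tag{6}$$

Linear operators have their own threshold $\rho_{\rm lin}=r(v_{\rm lin})$, where

$$v_{\rm lin}=\max\{v\in[0,\bar v]:U(v)\le L^2(\alpha^2+pv)\}.$$

**Proposition 3.5.** *All trajectories of* (1) *converge to a zero, for all finite-dimensional linear mappings satisfying Assumption 3.1, if and only if $\rho<\rho_{\rm lin}$. If $\gamma\ge0$, then $\rho_{\rm lin}=\rho_\star$. If $\gamma<0$ and $v_\star<\bar v$, then $\rho_{\rm lin}>\rho_\star$.*

For example, take $\rho=0$, $\gamma=-1/2$, and $\alpha=\beta$. Linear operators allow $\alpha L<2/7\approx0.286$, whereas the exact condition for the full class is $\alpha L<1/\sqrt{14}\approx0.267$.

Sections 5 and 6 prove the two theorems. Appendix A.1 proves the corollary and the proposition.

## 4 Comparison and parameter choices

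In this section, $-1\le\rho L<1$ and $\delta=1-\rho L$. Anonymous (2026, Theorem 5.3 and Section 4) certifies the efficiency $\alpha^2c$, whose maximum is asymptotic to $\delta^3/(8L^2)$ as $\delta\to0$. By Corollary 3.4, the true efficiency is larger by the factor $1/\tau$, and this changes the exponent. Consider the rule

$$\alpha=\frac{\delta}{4L},\qquad\beta=\frac1L-\alpha,\qquad\gamma=0. \tag{7}$$

Here $\tau=\delta/4$ and $L\rho_\star=1-\delta/2+\delta^2/32$, so

$$\kappa_\star=\frac{\delta^2}{4L^2}\Big(1+\frac{\delta}{16}\Big).$$

Start from any $x_0$ and take $x_1=x_0-\beta F_0$. Since $\alpha\beta/\tau\le1/L^2$ and $\|F_1-F_0\|\le\|F_0\|\le L\|x_0-x_\star\|$, inequality (6) gives

$$\min_{1\le k\le N}\|F(x_k)\|^2\le\frac{8L^2\|x_0-x_\star\|^2}{(1-\rho L)^2N}.$$

Because the efficiency is known exactly, we can also identify the best method.

**Theorem 4.1.** *Let $b\in(0,1)$ be the unique solution of*

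$$\rho L=\frac{b^3}{\omega^2}-\frac{1-b^2}{\omega},\qquad\text{where }\ \omega=\sqrt{\frac{1+b^2}2}.$$

*The efficiency of* (1) *has the unique maximizer $\gamma=0$, $\beta L=b$, $\alpha L=2(\omega-b)$. Its maximum is $(1-b^2)^2/(\omega L)^2$.*

For $\rho=0$, the equation reduces to $b^6+b^4+b^2=1$. This gives $\alpha L\approx0.2824$, $\beta L\approx0.7374$, and efficiency about $0.2698/L^2$. The rule (7) achieves about $0.2656/L^2$.

Longer memory offers only a limited gain. Let $S$ denote the forward shift of sequences. By a *linear multistep method* we mean a recurrence

$$A(S)x_k=-B(S)F_k,\qquad k\ge0, \tag{8}$$

with real polynomials $A$ and $B$ satisfying the following conditions:

- $A(z)=(z-1)A_1(z)$ is monic of degree $s$, and all roots of $A_1$ lie in the open unit disk;
- $\deg B<s$, and $\alpha:=B(1)/A_1(1)>0$.

The method (1) is the case $A_1(z)=z-\gamma$ and $B(z)=\alpha(z-\gamma)+\beta(1-\gamma)(z-1)$. The efficiency of (8) is defined by (4), with $\Delta=\|F(x_0)\|+\sum_{j<s}\|x_j-x_0\|$.

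**Theorem 4.2.** *Every linear multistep method has efficiency at most*

$$\Big(1-\frac{\arccos(\rho L)}{2\pi}\Big)^{-2}\frac{(1-\rho L)^2}{4L^2}.$$

The first factor is at most $16/9$ for $\rho\ge0$, and it tends to one as $\rho L\to1$. In this limit, (7) has the optimal exponent and the optimal leading constant among all methods (8). Both theorems are proved in Appendix A.2.

## 5 Lyapunov analysis and upper bounds

From now on we translate so that $x_\star=0$. The transfer function of (8) is $G=-B/A$. For (1),

$$G(z)=-\frac{\alpha}{z-1}-\frac{\beta(1-\gamma)}{z-\gamma}.$$

For $|z|=1$ and $z\ne1$, put $u=|z-1|^2$, $E=(z-1)/(z-\gamma)$, and $v=|E|^2$. Since $|z-\gamma|^2=(1-\gamma)^2+\gamma u$, we have $u=U(v)$, and $v$ ranges over $(0,\bar v]$. Moreover,

$$\operatorname{Re}\frac1{z-1}=-\frac12,\qquad\operatorname{Re}E=\frac{(1+\gamma)v}2,\qquad \frac{1-\gamma}{z-\gamma}=1-E,$$

and $(z-1)G=-\alpha-\beta(1-\gamma)E$. Hence

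$$-\operatorname{Re}G=r(v),\qquad u(L^2|G|^2-1)=L^2(\alpha^2+pv)-U(v)\le\Lambda(v). \tag{9}$$

The last inequality is an equality if $\gamma\ge0$ or $z=-1$.

We also need a state form of (1). Define $w_0$ by $x_1-x_0=-\alpha F_0-\beta(1-\gamma)(F_0-w_0)$, and define $w_k$ and $y_k$ by the first two equations in

$$w_{k+1}=\gamma w_k+(1-\gamma)F_k,\qquad x_k=y_k-\beta w_k,\qquad y_{k+1}=y_k-\alpha F_k. \tag{10}$$

The third equation then holds. Indeed, its defect $y_{k+1}-y_k+\alpha F_k$ vanishes at $k=0$ and, by (1), is multiplied by $\gamma$ at each step. Conversely, every solution of (10) satisfies (1).

### 5.1 One-step inequality

**Lemma 5.1.** *There is a quadratic form $q(w,w')=q_0\|w\|^2+2q_1\langle w,w'\rangle+q_2\|w'\|^2$, depending only on $\alpha,\beta,\gamma,L$, such that under Assumption 3.1 the potential*

$$W_k=\|y_k\|^2+q(w_k,w_{k+1})$$

*satisfies $W_{k+1}\le W_k-\kappa_\star\|F_k\|^2$ for all $k\ge0$.*

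*Proof.* We first find $t\ge0$ such that

$$\operatorname{Re}G+\rho_\star+tu(L^2|G|^2-1)\le0\qquad(|z|=1,\ z\neq1). \tag{11}$$

If $v_\star=\bar v$, take $t=0$ and use that $r$ is decreasing. Otherwise $\Lambda(v_\star)=0$, and concavity together with $\Lambda(0)>0$ gives $\Lambda'(v_\star)<0$. Take $t=-\beta(1+\gamma)/(2\Lambda'(v_\star))>0$. Then

$$t\Lambda(v)\le t\Lambda'(v_\star)(v-v_\star)=r(v)-\rho_\star,$$

and (11) follows from (9).

Now set

$$\Theta_k=\alpha(\alpha+2\rho_\star)\|F_k\|^2-2\alpha\beta\langle w_k,F_k\rangle+2\alpha t\big(L^2\|x_{k+1}-x_k\|^2-\|F_{k+1}-F_k\|^2\big).$$

By (10), the weak-Minty condition, and Lipschitz continuity,

$$\|y_{k+1}\|^2-\|y_k\|^2=\alpha^2\|F_k\|^2-2\alpha\langle x_k+\beta w_k,F_k\rangle\le\Theta_k-\kappa_\star\|F_k\|^2.$$

It therefore suffices to find $q$ with

$$\Theta_k\le q(w_k,w_{k+1})-q(w_{k+1},w_{k+2}). \tag{12}$$

Substitute $F_k=(w_{k+1}-\gamma w_k)/(1-\gamma)$ and $x_{k+1}-x_k=-\alpha F_k-\beta(w_{k+1}-w_k)$. This writes

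$$\Theta_k=\sum_{i,j=0}^2M_{ij}\langle w_{k+i},w_{k+j}\rangle$$

for a real symmetric matrix $M$. Evaluating this form at $w_k=z^k\in\mathbb C$ shows that $\sum M_{ij}z^{i-j}$ equals the left side of (11) times $2\alpha|z-\gamma|^2/(1-\gamma)^2$. It is therefore nonpositive on the unit circle.

By the Fejér–Riesz theorem, a nonnegative cosine polynomial is the squared modulus of a real polynomial of the same degree. Thus $\sum M_{ij}z^{i-j}=-|a_0+a_1z+a_2z^2|^2$ for some $a\in\mathbb R^3$. Every diagonal of $M'=M+aa^\top$ then sums to zero:

$$M'_{02}=0,\qquad M'_{01}+M'_{12}=0,\qquad M'_{00}+M'_{11}+M'_{22}=0.$$

With $q_0=M'_{00}$, $q_1=M'_{01}$, and $q_2=-M'_{22}$, the right side of (12) equals $\Theta_k+\|\sum_ia_iw_{k+i}\|^2$. □

### 5.2 Positivity

The form $q$ can be indefinite. We show that $W_k$ is nevertheless nonnegative, using the following standard fact about linear stability.

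**Lemma 5.2.** *Consider a method* (8). *Let $\Omega\subset\mathbb C\setminus\{0\}$ be connected, contain all large positive numbers, and contain no value $G(z)$ with $|z|=1$, $z\ne1$. Then, for every $\zeta\in\Omega$, all roots of $A+B/\zeta$ lie in the open unit disk.*

*Proof.* For large $\zeta>0$, one root is $1-\alpha/\zeta+O(\zeta^{-2})$ and the others are close to the roots of $A_1$. The roots depend continuously on $\zeta$. None equals $1$, since $B(1)\ne0$. Any other root $z$ on the unit circle would give $G(z)=\zeta$. □

If $\rho<\rho_{\rm lin}$, the lemma applies to

$$\Omega_\rho=\{\zeta:|\zeta|\ge1/L,\ \operatorname{Re}\zeta\ge-\rho\}.$$

Indeed, this set is connected, and by (9), $L|G(z)|\ge1$ implies $v\le v_{\rm lin}$ and hence $-\operatorname{Re}G(z)\ge\rho_{\rm lin}>\rho$. Since $v_{\rm lin}\le v_\star$, we have $\rho_\star\le\rho_{\rm lin}$, so the lemma applies in particular when $\rho<\rho_\star$.

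**Lemma 5.3.** *Suppose Assumption 3.1 holds with $\rho<\rho_\star$. For any form $q$ satisfying* (12) *identically, $W_k\ge0$ for every $k$.*

*Proof.* Fix $k$. The number $W_k$ depends only on the inner products of $x_k$, $F_k$, and $w_k$. Embed their span isometrically in $\mathbb C^2\cong\mathbb R^4$, with $x_k$ and $F_k$ in the first copy of $\mathbb C$. Then $F_k=\lambda x_k$ for some $\lambda\in\mathbb C$, where we take $\lambda=0$ if $F_k=0$. Assumption 3.1 gives $|\lambda|\le L$ and $\operatorname{Re}\lambda\ge-\rho|\lambda|^2$. Consequently, multiplication by $\lambda$ on $\mathbb C^2$ also satisfies Assumption 3.1.

Run (10) for this linear operator, starting from the state $(y_k,w_k)$. Its potential starts at $W_k$ and is nonincreasing. Its operator values tend to zero: this is trivial if $\lambda=0$, and otherwise follows from Lemma 5.2 because $1/\lambda\in\Omega_\rho$. Since $|\gamma|<1$, its $w$-sequence tends to zero as well. The $q$-term thus vanishes in the limit, so the limit of the potential is nonnegative. □

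### 5.3 Summability and best-iterate bounds

*Proof of Theorem 3.3(a) and of (i)⇒(ii) in Theorem 3.2.* Lemmas 5.1 and 5.3 give

$$\kappa_\star\sum_{k\ge n}\|F_k\|^2\le W_n\qquad(n\ge0). \tag{13}$$

Both $\|w_0\|$ and $\|w_1\|$ are at most a constant times $\Delta$. Hence $W_0\le(\|x_0\|+C\Delta)^2$, which proves Theorem 3.3(a).

Since $(F_k)$ is square summable and $|\gamma|<1$, (10) shows that $(w_k)$ and $(x_{k+1}-x_k)$ are square summable. Finally, $\|y_k\|^2\le W_0-q(w_k,w_{k+1})$ is bounded, and therefore so is $(x_k)$. □

## 6 Sharpness via lifted orbits

For a method (8), an *orbit of level $r_0$* is a bounded sequence $(\xi_k,f_k)_{k\ge0}$ in $\mathbb R^n\times\mathbb R^n$ such that, for some $0<\ell<L$ and all $j,k$,

$$A(S)\xi_k=-B(S)f_k,\qquad\|f_k\|=1,\qquad\langle f_k,\xi_k\rangle=-r_0,\qquad\|f_j-f_k\|\le\ell\|\xi_j-\xi_k\|.$$

For example, if $|z|=1$, $z\neq1$, and $L|G(z)|>1$, then

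$$f_k=z^k,\qquad\xi_k=G(z)z^k \tag{14}$$

is an orbit of level $-\operatorname{Re}G(z)$ in $\mathbb C\cong\mathbb R^2$.

### 6.1 The lifting construction

**Lemma 6.1.** *Suppose that* (8) *has an orbit of level $r_0$ in $\mathbb R^n$.*

(a) *If $r_0<\rho$, some mapping on $\mathbb R^{n+1}$ satisfying Assumption 3.1 has a trajectory with $\|F(x_k)\|=1$ for all $k$.*

(b) *If $\kappa>\max\{0,2\alpha(r_0-\rho)\}$, the conclusion of Theorem 3.3(b) holds for* (8) *on $\mathbb R^{n+1}$. In particular, the efficiency is at most $\max\{0,2\alpha(r_0-\rho)\}$.*

*Proof.* Set $f(\xi_k)=f_k$, and set $f(\xi)=0$ for $\|\xi\|\ge\sup_k\|\xi_k\|+1/\ell$. This partial map is $\ell$-Lipschitz. Kirszbraun's theorem (1934) states that a Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to the whole space with the same constant. We thus obtain a compactly supported $\ell$-Lipschitz field $f$.

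Fix $\eta>0$ and $H\ge1$. Let $\chi(h)$ equal $0$ for $h\le H$, equal $1$ for $h\ge2H$, and be affine in between. For $x=(\xi,h)\in\mathbb R^n\times\mathbb R$, define

$$P(x)=\eta\chi(h)-\chi(h)\langle f(\xi),\xi\rangle-\rho\chi(h)^2\|f(\xi)\|^2,$$

$$g(x)=\frac{P(x)}{\max\{h,H\}},\qquad F(x)=\big(\chi(h)f(\xi),\,g(x)\big).$$

Because $f$ has compact support, there is $K$ independent of $H$ such that $\|f\|\le K$, $|P|\le K\chi$, and $P$ is $K$-Lipschitz. Hence $\chi f$ is $(\ell+K/H)$-Lipschitz and $g$ is $(2K/H)$-Lipschitz. Also $F(0)=0$ and $hg=P$, so

$$\langle F(x),x\rangle+\rho\|F(x)\|^2=\eta\chi+\rho g^2\ge\chi\big(\eta-|\rho|K^2/H^2\big).$$

For large $H$, the mapping $F$ therefore satisfies Assumption 3.1 with $x_\star=0$. Above the orbit,

$$F(\xi_k,h)=(f_k,\mu/h)\quad\text{for }h\ge2H,\qquad\text{where }\mu=\eta+r_0-\rho. \tag{15}$$

For (a), choose $\eta=\rho-r_0$. Then $\mu=0$, and $x_k=(\xi_k,2H)$ is the required trajectory.

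For (b), choose $\eta>0$ with $0<2\alpha\mu<\kappa$, and start from $x_j=(\xi_j,R)$ for $j<s$. We first record an estimate for scalar sequences satisfying $A(S)h_k=-B(S)g_k$ and $h_0=\dots=h_{s-1}=R$. Put

$$e_k=h_k-R+\alpha\sum_{j<k}g_j.$$

The quotient $B_1=(\alpha A_1-B)/(z-1)$ is a polynomial, and $(S-1)\big(A_1(S)e_k-B_1(S)g_k\big)=0$. The expression in parentheses is therefore equal to its value at $k=0$, which is a fixed linear combination of $g_0,\dots,g_{s-2}$. Since the roots of $A_1$ lie in the open unit disk,

$$|e_k|\le K_1\max_{j<k}|g_j|\qquad(k\ge1), \tag{16}$$

where $K_1$ depends only on the method. Enlarge $H$ so that $K_1\mu\le2H$, and take $R>2H+1$.

Write $g_j=g(x_j)$ and $\underline h_k=R-1-\alpha\sum_{j<k}g_j$. We claim that

$$x_k=(\xi_k,h_k),\qquad h_k\ge\underline h_k\ge\sqrt{(R-1)^2-2\alpha\mu k}\ge2H$$

for all $k\le N_R:=((R-1)^2-4H^2)/(2\alpha\mu)$.

This is clear for $k=0$. Suppose it holds for all $j<k$. By (15), the first component of $x_k$ is $\xi_k$, and $0<g_j\le\mu/(2H)$ for $j<k$. Then (16) gives $|e_k|\le1$, so $h_k\ge\underline h_k$. Finally,

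$$\underline h_k=\underline h_{k-1}-\frac{\alpha\mu}{h_{k-1}}\ge\underline h_{k-1}-\frac{\alpha\mu}{\underline h_{k-1}}\ge\sqrt{\underline h_{k-1}^2-2\alpha\mu},$$

which completes the induction.

Thus $\|F(x_k)\|\ge\|f_k\|=1$ for $k\le N_R$. As $R\to\infty$, the quantity $\Delta$ stays bounded and $N_R/\|x_0\|^2\to1/(2\alpha\mu)>1/\kappa$. These trajectories violate (4) for every coefficient larger than $\kappa$, which gives the bound on the efficiency. □

### 6.2 Extremal orbits

**Lemma 6.2.** *The method* (1) *has orbits in $\mathbb R^3$ whose levels are arbitrarily close to $\rho_\star$.*

*Proof.* Fix $v\in(0,v_\star)$, so that $\Lambda(v)>0$ by concavity. It suffices to find levels arbitrarily close to $r(v)$ and then let $v\uparrow v_\star$.

If $\gamma\ge0$, choose $z$ on the unit circle corresponding to $v$. By (9), $L|G(z)|>1$, and (14) has level $r(v)$.

If $\gamma<0$, we combine a slow rotation with an alternating coordinate. Let $m=v/\bar v$, let $n$ be even, and put $z=e^{2\pi i/n}$. In $\mathbb C\times\mathbb R$, set

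$$f_k=\big(\sqrt{1-m}\,z^k,\ \sqrt m\,(-1)^k\big),\qquad\xi_k=\big(\sqrt{1-m}\,G(z)z^k,\ \sqrt m\,G(-1)(-1)^k\big).$$

This sequence is $n$-periodic, satisfies the recurrence, and has $\|f_k\|=1$. The number $-\langle f_k,\xi_k\rangle$ does not depend on $k$. By (9), it tends to $(1-m)r(0)+mr(\bar v)=r(v)$ as $n\to\infty$.

For $0<j<n$,

$$L^2\|\xi_{k+j}-\xi_k\|^2-\|f_{k+j}-f_k\|^2=(1-m)|z^j-1|^2\big(L^2|G(z)|^2-1\big)+m\Lambda(\bar v)\mathbf 1_{j\text{ odd}}.$$

We have $|z^j-1|\ge|z-1|$, and $|z-1|^2(L^2|G(z)|^2-1)\to\Lambda(0)>0$. Since $\Lambda$ is affine for $\gamma<0$,

$$(1-m)\Lambda(0)+m\Lambda(\bar v)=\Lambda(v)>0.$$

For large $n$, the difference above is therefore positive for all even and odd $j$ in this range. There are finitely many pairs of points, so a Lipschitz constant $\ell<L$ exists. □

*Completion of the proofs of Theorems 3.2 and 3.3.* Lemmas 6.1 and 6.2 give Theorem 3.3(b) and the last assertion of Theorem 3.2. It remains to show that (ii) fails when $\rho=\rho_\star$.

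For each $n\ge1$, apply Theorem 3.3(b) with $\kappa=4^{-n}$ and rescale. This gives a mapping $F^{(n)}$ on $\mathbb R^4$ and a trajectory with

$$\|x_0^{(n)}\|=2^{-n},\qquad\|x_1^{(n)}\|\le2^{1-n},\qquad\sum_k\|F^{(n)}(x_k^{(n)})\|^2\ge1.$$

The direct sum of these mappings satisfies Assumption 3.1 on $\ell^2(\mathbb N;\mathbb R^4)$. The combined initial points belong to this space, and the residuals of their trajectory are not square summable. □

## 7 Conclusion

The threshold $\rho_\star$ governs both convergence and speed for the two-step family (1): the region is $\rho<\rho_\star$, and the efficiency there is $2\alpha(\rho_\star-\rho)$. The best member is a GOGD method, and longer memory cannot improve its leading constant as $\rho L\to1$. We do not know whether it is exactly optimal among all multistep methods at a fixed value of $\rho L$. The exact region for negative momentum on the smaller class of monotone operators is also not settled here.

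## A Additional proofs

### A.1 Proofs for Section 3

*Proof of Corollary 3.4.* For $\gamma=0$, we have $\bar v=4$, $\Lambda(v)=L^2\alpha^2-\tau v$, and $\Lambda(4)=L^2(\alpha+2\beta)^2-4$. If $(\alpha+2\beta)L\ge2$, then $v_\star=4$. Otherwise $\tau>0$ and $v_\star=L^2\alpha^2/\tau$. This gives (5).

(a) If $(\alpha+2\beta)L<2$, then (9) shows that $\rho_\star=-\operatorname{Re}G(z)$ at a point where $L|G(z)|=1$. Hence $|\rho_\star|\le1/L$, and both $\rho<\rho_\star$ and $\alpha+2\beta<2|\rho|$ hold. If $(\alpha+2\beta)L\ge2$, these two inequalities are equivalent by (5).

(b) Expanding gives $2(\beta-\rho)\tau-\alpha(1-\beta^2L^2)=\alpha c$, so $\kappa_\star=\alpha^2c/\tau$. In Lemma 5.1 we have $t=\beta/(2\tau)$, $F_k=w_{k+1}$, and $x_{k+1}-x_k=\beta w_k-(\alpha+\beta)w_{k+1}$. Substitution yields

$$\frac{\tau}{\alpha\beta}\Theta_k=\beta^2L^2\|w_k\|^2-2\langle w_k,w_{k+1}\rangle+(2-\beta^2L^2)\|w_{k+1}\|^2-\|w_{k+2}-w_{k+1}\|^2.$$

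Thus (12) holds with equality for

$$q(w,w')=\frac{\alpha\beta}\tau\big(\|w'-w\|^2-(1-\beta^2L^2)\|w\|^2\big),$$

and (6) is (13) with $n=1$. □

*Proof of Proposition 3.5.* Suppose $\rho\ge\rho_{\rm lin}$, and choose $z$ corresponding to $v_{\rm lin}$. By (9), multiplication by $1/G(z)$ satisfies Assumption 3.1. It has the nonconvergent trajectory $x_k=z^k$.

Now suppose $\rho<\rho_{\rm lin}$ and $F(x)=Mx$. Applying the weak-Minty inequality to $x+ay$, with $y\in\ker M$ and arbitrary $a\in\mathbb R$, shows that $\ker M\perp\operatorname{ran}M$. The recurrence splits over these two subspaces. On the kernel its characteristic roots are $1$ and $\gamma$, so it converges. On the range, every eigenvalue $\lambda$ of $M$ is nonzero. Applying Assumption 3.1 to the real and imaginary parts of an eigenvector and adding gives $1/\lambda\in\Omega_\rho$. Lemma 5.2 then gives convergence to zero on the range.

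For $\gamma\ge0$, the definitions of $v_{\rm lin}$ and $v_\star$ coincide. For $\gamma<0$ and $v_\star<\bar v$, strict concavity gives $U(v_\star)>(1+\gamma)^2v_\star=L^2(\alpha^2+pv_\star)$. Hence $v_{\rm lin}<v_\star$. □

In the example following the proposition, $p=3\alpha^2$, $\bar v=16$, and $r(v)>0$ exactly when $v<2$. The condition $\Lambda(2)<0$ reads $7\alpha^2L^2<1/2$. The linear condition is $U(v)>\alpha^2L^2(1+3v)$ on $[2,16]$. By concavity it suffices to check the endpoints, which gives $\alpha L<2/7$.

### A.2 Proofs for Section 4

We rescale so that $L=1$.

*Proof of Theorem 4.1.* **Removing momentum.** Suppose $\gamma\ne0$ and $\rho_\star>\rho\ge-1$. If $v_\star=\bar v$, then (9) and $G(-1)>0$ would give $\rho_\star=-G(-1)\le-1$. Hence $v_\star<\bar v$, and (11) holds with $t>0$.

Let $\beta_0$ be the positive solution of $\beta_0=2t(1-\beta_0(\alpha+\beta_0))$. Set

$$G_0(z)=-\frac\alpha{z-1}-\frac{\beta_0}z,\qquad\rho_0=\beta_0-\frac\alpha2-t\alpha^2.$$

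For GOGD with parameters $(\alpha,\beta_0)$, definition (3) gives $v_\star=\min\{4,2t\alpha^2/\beta_0\}$, so its threshold is at least $\rho_0$. By (9),

$$\operatorname{Re}G_0+\rho_0+tu(|G_0|^2-1)=0$$

on the unit circle. Subtract this from (11), and write $D=G-G_0$:

$$\rho_\star-\rho_0+\operatorname{Re}(D\Pi)+tu|D|^2\le0, \tag{17}$$

where

$$\Pi(z)=1+2tu\overline{G_0(z)}=1-2t\alpha(z-1)+2t\beta_0(z-1)^2.$$

Both roots of this polynomial satisfy $\operatorname{Re}(z-1)>0$, so they lie outside the closed unit disk. The function $D(z)/\Pi(1/z)$ is therefore holomorphic for $|z|\ge1$ and vanishes at infinity. Its mean over the unit circle, where it equals $D\Pi/|\Pi|^2$, is zero.

Divide (17) by $|\Pi|^2$ and average over the circle. Since $\gamma\neq0$, we have $D\not\equiv0$, and we obtain $\rho_\star<\rho_0$. Thus a GOGD method with the same $\alpha$ has strictly larger efficiency.

**Optimizing GOGD.** By (5), positive efficiency requires $\alpha+2\beta<2$. On this triangle, $|\rho_\star|\le1$ and

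$$\partial_\beta\rho_\star=1-\frac{\alpha^2(1+\beta^2)}{2\tau^2},\qquad\partial_\alpha\rho_\star=-\frac{(1-\beta^2)^2}{2\tau^2}.$$

The function $\kappa_\star=2\alpha(\rho_\star-\rho)$ extends continuously to the closed triangle, and its maximum is positive by (7). It is nonpositive on the sides $\alpha=0$ and $\alpha+2\beta=2$. A maximizer on the side $\beta=0$ would have $\alpha=-\rho\le1$, but $\partial_\beta\rho_\star>0$ there. Every maximizer is therefore an interior critical point.

Put $\omega=\sqrt{(1+\beta^2)/2}$. The equation $\partial_\beta\kappa_\star=0$ gives $\tau=\alpha\omega$, so

$$\alpha=\frac{1-\beta^2}{\beta+\omega}=2(\omega-\beta),\qquad\rho_\star=\beta-\frac{1-\beta^2}{2\omega}.$$

The equation $\partial_\alpha\kappa_\star=0$ then gives $\rho_\star-\rho=(1-\beta^2)^2/(2\alpha\omega^2)$. Hence

$$\kappa_\star=\frac{(1-\beta^2)^2}{\omega^2},\qquad\rho=\frac{\beta^3}{\omega^2}-\frac{1-\beta^2}\omega.$$

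The last expression increases strictly from $-\sqrt2$ to $1$ on $[0,1]$, which proves uniqueness. □

*Proof of Theorem 4.2.* Suppose the efficiency $\kappa$ is positive. It is finite, by Lemma 6.1 applied to (14) with $z$ near $1$. Put $\rho'=\rho+\kappa/(2\alpha)$. The same lemma shows that $-\operatorname{Re}G(z)\ge\rho'$ whenever $|z|=1$, $z\ne1$, and $|G(z)|>1$.

Lemma 5.2 therefore applies to $\Omega=\{|\zeta|>1,\ \operatorname{Re}\zeta>-\rho'\}$. It follows that $G$ omits $\Omega$ on $\mathcal E=\{|z|>1\}\cup\{\infty\}$. Since $G(\mathcal E)$ is open, it also misses the closure of $\Omega$, so

$$G(\mathcal E)\subset\mathcal D:=\{|\zeta|<1\}\cup\{\operatorname{Re}\zeta<-\rho'\}.$$

This image is connected, contains $G(\infty)=0$, and is unbounded, because $G(z)\sim-\alpha/(z-1)$ as $z\downarrow1$. Hence $\rho'<1$. Write $\rho'=\cos\phi$ with $0<\phi<\arccos\rho$, and put $\nu=\pi/(2\pi-\phi)<1$.

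The Möbius map $T(\zeta)=(\zeta+e^{-i\phi})/(\zeta+e^{i\phi})$ sends the half-plane in $\mathcal D$ to $\{0<\arg<\pi\}$ and the disk to $\{\pi-\phi<\arg<2\pi-\phi\}$. Consequently, $(T\circ G)^\nu$ maps $\mathcal E$ holomorphically into the upper half-plane. For real $z>1$, it takes values $e^{i\vartheta(z)}$ with

$$\vartheta(\infty)=\nu(2\pi-2\phi)=\pi-\nu\phi,\qquad\vartheta(z)\sim\frac{2\nu\sin\phi}{\alpha}(z-1)\quad(z\downarrow1).$$

By the Schwarz–Pick lemma, a holomorphic map does not increase hyperbolic distance. Applied to the points $\infty$ and $z$, this gives

$$\frac{\tan(\vartheta(\infty)/2)}{\tan(\vartheta(z)/2)}\le\frac{z+1}{z-1}.$$

Letting $z\downarrow1$ and using convexity of the tangent, we obtain

$$\alpha\le2\nu\sin\phi\,\tan(\nu\phi/2)\le2\nu^2\sin\phi\,\tan(\phi/2)=2\nu^2(1-\rho').$$

Therefore

$$\kappa=2\alpha(\rho'-\rho)\le4\nu^2(1-\rho')(\rho'-\rho)\le\nu^2(1-\rho)^2.$$

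Since $\nu\le\pi/(2\pi-\arccos\rho)$, the theorem follows. □
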